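# Aurora in Reverse: Row Balancing Can Nearly Negate an Almost Feasible Update

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Aurora iteration, run with exact polar factors, can converge to almost the worst solution of the problem it was designed to solve. Fix a damping parameter in $[0,1)$, a rational expansion factor $q\ge 3/2$ and a tolerance $\delta$. For every small $\epsilon$ we construct a momentum matrix, of size polynomial in $1/\epsilon$, with orthonormal columns and row norms that are uniform up to $\epsilon$. Some feasible update has alignment at least $1-\delta$ with this matrix. Aurora converges linearly to a regular feasible point, yet its alignment is at most $-(1-\delta)$ from iteration $O(\epsilon^{-2})$ onward. The order $\epsilon^{-2}$ is optimal for the undamped iteration, and for damped runs whose rows stay uniform up to $\epsilon$. For integer $q$ and ill-conditioned inputs, two iterations can already give alignment close to $-(1-1/q)$. A simple modification prevents negative alignment. For even $q$, however, no method that balances the update by positive row rescaling has a constant-factor guarantee.

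## 1 Introduction

Muon [2] replaces the momentum of a weight matrix by its polar factor. For tall matrices this can starve some rows of updates, and Dewulf et al. [1] link the effect to neuron death. They ask instead for the best-aligned update that has both orthonormal columns and equal row norms. Their optimizer, Aurora, approaches this problem by alternating row normalization with orthogonalization.

The guarantee in [1] concerns the constraints: near a regular feasible point, the undamped iteration converges linearly to some feasible point. It is natural to want a guarantee for the objective as well. Kim, Ozkara and Park [3] show that two iterations can produce an ascent direction when one row of the momentum is much larger than the others. This leaves open whether the problem disappears for well-behaved inputs, or once the iteration has converged.

We find that it persists when both conditions hold, and that it can be almost as severe as possible. Each row rescaling moves the column space of the iterate, and each polar step carries the basis along. If the column space travels around a loop, the basis comes back rotated. We build inputs on which Aurora's own feedback drives such a loop and rotates almost every column by an angle close to $\pi$.

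**Contributions.** All results assume exact polar factors. Alignment is normalized to lie in $[-1,1]$, with Muon at $1$.

1. **Reversal of an almost feasible input.** For every damping parameter and rational expansion factor $q\ge3/2$, Aurora can converge to alignment near $-1$ from a large input of condition number one whose rows are uniform up to $\epsilon$. This takes $O(\epsilon^{-2})$ iterations (Theorem 4.1).
2. **A matching lower bound on the number of iterations.** For small $\epsilon$, an input of this kind keeps alignment at least $1-K\epsilon^2/2$ after $K$ iterations, provided the rows stay uniform up to $\epsilon$. The proviso holds automatically without damping (Theorem 4.2).
3. **Reversal at practical iteration counts.** For integer $q\ge2$ and each $K\ge2$, ill-conditioned inputs with equal row norms can have alignment arbitrarily close to $-(1-1/q)$ (Proposition 3.2).
4. **A limit on all positive row rescalings.** For even $q$, there are almost feasible inputs on which every orthogonalized rescaling that removes nearly all the imbalance has alignment near zero (Theorem 5.1).

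**Organization.** Section 2 describes the iteration and earlier work. Section 3 isolates the mechanisms behind reversal, and Section 4 states the main theorem and its converse. Section 5 treats other rescaling methods, and Section 6 discusses limitations. Appendix A proves Theorem 4.1, and Appendix B contains the other proofs.

## 2 Preliminaries and Related Work

**Notation.** Matrices are real and of size $m\times n$ with $m>n$. The expansion factor is $q=m/n$, and $r=1/q$. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, use $\|A\|_*$ for the nuclear norm, and set $\operatorname{polar}(A)=A(A^\top A)^{-1/2}$. For a vector $u$, $e^u$ is the diagonal matrix with entries $e^{u_i}$. A matrix $X$ is *semi-orthogonal* if $X^\top X=I$.

### 2.1 Aurora and its Objective

Given a momentum $M$, the problem posed in [1] is to maximize $\langle M,U\rangle$ over

$$\mathcal M=\{U:\ U^\top U=I,\ \|U_{i,:}\|^2=r\text{ for all }i\}.$$

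A point $U\in\mathcal M$ is *regular* if, for $P=UU^\top$, the kernel of $rI-P\odot P$ consists of the constant vectors.

Fix a damping parameter $\beta\in[0,1)$. The polar factor ignores positive scalars, so Algorithm 3 of [1] can be written as $X_0=M$, $u_{-1}=0$ and

$$(g_k)_i=\log\frac{\|(X_k)_{i,:}\|^2}{r},\qquad u_k=\beta u_{k-1}-(1-\beta)g_k,\qquad X_{k+1}=\operatorname{polar}(e^{u_k/2}X_k).\tag{1}$$

The output is $X_K$. By "Aurora" we always mean (1). The local convergence theorem of [1] treats $\beta=0$, and the speedrun experiment there uses $K=2$ and $\beta=1/2$.

**Definition 2.1 (Balance and alignment).** A matrix $X$ is *$\epsilon$-balanced* if it is semi-orthogonal and its squared row norms lie in $[re^{-\epsilon},re^{\epsilon}]$. The *alignment* of a semi-orthogonal $X$ with $M$ is

$$\operatorname{al}(M,X)=\langle M,X\rangle/\|M\|_*\in[-1,1].$$

If $M$ is also semi-orthogonal, then $\|X\pm M\|_F^2=2n(1\pm\operatorname{al}(M,X))$.

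### 2.2 Earlier Analyses of Alternating Normalization

The closest result is that of Kim, Ozkara and Park [3, Lemma B.11]. For $n=2$ and $m\ge258$, they find an input on which two undamped iterations turn one row against itself. Enlarging that row makes the total alignment negative. Zhang and Lin [4] prove dimension-dependent slowdowns for row-normalized Muon using rank-one gradients with unequal rows. Both constructions use inputs far from $\mathcal M$.

Points of $\mathcal M$ are equal-norm Parseval frames, and the undamped iteration is the alternating projection method of Tropp et al. [5]. Kwok, Lau, Lee and Ramachandran [6] bound the total movement of a continuous version and point out that it can be large. Theorem 4.2 is a discrete, damped analogue of their dissipation argument. Hamilton and Moitra [7] rescale a generic perturbation of an $\epsilon$-balanced matrix to reach $\mathcal M$ within squared distance $O(\epsilon n^2)$. Theorem 5.1 attains this order with a chain like the bidiagonal examples familiar from matrix scaling. We know of no earlier example in which an almost feasible input is reversed.

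Several of our tools come from elsewhere. The rotation is a geometric phase in the sense of [8]. The lift in Section 3.1 uses a generalized Bell basis [9]. Rewriting an overdamped second-order system in order-preserving form follows [10]. Hessian stability under small rescalings is standard in scaling algorithms [11, 12]. We prove the versions we need.

## 3 Mechanisms of Reversal

### 3.1 Assembling Inputs from Small Parts

Partition the rows of a matrix into blocks. *Block Aurora* is iteration (1) with each squared row norm replaced by its average over the block. It can be simulated exactly by Aurora.

**Proposition 3.1.** Let the blocks have sizes $d_v$, let $d=\max(2,\max_v d_v)$, and write $Y_v$ for the rows of $Y$ in block $v$. There is a block-diagonal orthogonal matrix $O$ for which the lift $\widehat Y=O(Y\otimes I_{2d})$ has the following properties.

1. Every row of $\widehat Y$ in block $v$ has squared norm $\|Y_v\|_F^2/d_v$.
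2. The lift of a run of Block Aurora is a run of Aurora, with the same expansion factor and alignments.

Moreover, suppose a given $Y$ has $\widehat Y\in\mathcal M$, has at least two blocks, and has a block $\circ$ with $Y_vY_\circ^\top\ne0$ for all $v\neq\circ$. Then $O$ can be chosen so that $\widehat Y$ is regular.

We apply this to direct sums of small matrices, called *parts*, padded with zero rows. The rows of one part may lie in different blocks. The polar step acts on each part separately, so parts interact only through the block averages. The simplest part is the $1\times1$ matrix $(1)$, which we call *ballast*. It never changes.

### 3.2 Reversal in Two Iterations

For a full-rank $M$ and a positive diagonal $D$,

$$\langle M,\operatorname{polar}(DM)\rangle=\operatorname{tr}\big[(M^\top DM)(M^\top D^2M)^{-1/2}\big]>0,\tag{2}$$

because both factors are positive definite. Thus one iteration always gives a descent direction. The second can shift a vector with alternating signs by one position, which nearly negates it.

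**Proposition 3.2.** Let $q\ge2$ and $K\ge2$ be integers, and let $\beta\in[0,1)$ and $\delta>0$. There is a full-rank $M$ with expansion factor $q$ and equal row norms such that

$$\operatorname{al}(M,X_K)\le-(1-1/q)+\delta .$$

At expansion factor four, two iterations can therefore give alignment close to $-3/4$. This input is nearly of rank one. For well-conditioned, almost feasible inputs we use a rotation that accumulates over many small steps.

### 3.3 Rotation Around a Loop

For $a\in\mathbb R^2$, let $\nu(a)=(\nu_0,\nu_1,\nu_2)$ be the unit vector in the direction $(1,e^{-a_1/2},e^{-a_2/2})$. A *rotor at position $a$* is a semi-orthogonal $3\times2$ matrix with column space $\nu(a)^\perp$. Its squared row norms are $1-\nu_j(a)^2$.

Choose a smooth family $E(a)$ of rotors. Let $D(u)=\operatorname{diag}(1,e^{u_1/2},e^{u_2/2})$, and let $\operatorname{Rot}(\phi)$ be the planar rotation by $\phi$.

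**Proposition 3.3.** There is a smooth function $\vartheta$ with $\vartheta(a,a)=0$ such that

$$\operatorname{polar}\big(D(a'-a)E(a)\operatorname{Rot}(\phi)\big)=E(a')\operatorname{Rot}\big(\phi+\vartheta(a,a')\big).$$

Let $\omega$ be the one-form $\partial_{a'}\vartheta(a,a')|_{a'=a}$. For circles with a fixed center and radius tending to infinity, $|\oint\omega|\to\pi/2$.

A rotor that travels slowly twice around a large circle thus returns almost negated.

## 4 Aurora in Reverse

### 4.1 Reversing an Almost Feasible Input

**Theorem 4.1 (Reversal).** Let $\beta\in[0,1)$ and $\delta\in(0,1)$, and let $q\ge3/2$ be rational. There is a constant $C=C(\beta,\delta,q)$ such that, for every $\epsilon\in(0,1)$, some $\epsilon$-balanced $M\in\mathbb R^{qn\times n}$ with $n\le C\epsilon^{-14}$ has the following properties.

1. Some regular $U_\star\in\mathcal M$ satisfies $\operatorname{al}(M,U_\star)\ge1-\delta$.
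2. Every Aurora iterate is $\epsilon$-balanced, and the iterates converge linearly to a regular point of $\mathcal M$.
3. For every $K\ge C\epsilon^{-2}$,
$$\operatorname{al}(M,X_K)\le-(1-\delta).$$

The input is within relative Frobenius distance $\sqrt{2\delta}$ of $U_\star$, while the limit is within the same distance of $-M$. So the local convergence theorem of [1] cannot be strengthened to guarantee descent on a Frobenius neighborhood of dimension-free relative radius. Monitoring orthogonality and row uniformity would not reveal the failure.

The construction has three ingredients.

**A grid of rotors.** A moving rotor changes its row norms by a constant amount, which would violate balance. We index blocks by the points $z$ of a grid of side about $1/\epsilon$ and place rotors on the triples $z,\ z+e_1,\ z+e_2$. Each block then meets rotors in all three roles. The three squared row norms always sum to two, so the changes almost cancel when the rotors move together.

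**A hub that steers them.** One extra block starts with a slightly different average row norm. It is joined to the grid by $2\times1$ parts, called *valves*, through which this imbalance slowly disappears. We tune the valves so that, during this process, the rotors travel twice around a circle.

**Stability.** Using many shifted copies of each rotor ensures that only a small fraction react strongly at any moment. The iteration is then a contraction for the given $\beta$, and it follows the planned trajectory for all time.

### 4.2 The Number of Iterations Needed

**Theorem 4.2 (No early reversal).** Let $0<\epsilon\le(1-\beta)/20$, and suppose $X_0=M,X_1,\dots,X_K$ are $\epsilon$-balanced. Then

$$\sum_{k<K}\|X_{k+1}-X_k\|_F^2\le\epsilon^2n\qquad\text{and}\qquad\operatorname{al}(M,X_K)\ge1-\frac{K\epsilon^2}{2}.$$

When $\beta=0$, it suffices that $M$ is $\epsilon$-balanced.

For $\beta=0$ and $q\ge3/2$, the earliest iteration at which an $\epsilon$-balanced input can become an ascent direction is therefore $\Theta(\epsilon^{-2})$. The same holds for every $\beta$ among runs that stay $\epsilon$-balanced.

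## 5 Limits of Row Rescaling

The rotation is easy to remove. Put $h_K=u_0+\dots+u_{K-1}$ and return $\operatorname{polar}(e^{h_K/2}M)$. This matrix has the same column space as $X_K$, and hence the same row norms. By (2), its alignment is positive. We do not claim this form as new. As we recall, the code released with [1] also orthogonalizes a rescaling of the original momentum, though we have not verified this.

Proposition 3.2 and Theorem 4.1 do not apply to such variants. The next result does, however the scaling is chosen.

**Theorem 5.1 (No guarantee from rescaling).** Let $q\ge2$ be even, let $\epsilon,\delta\in(0,1)$, and let $n=\lceil21/(\epsilon\delta)\rceil$. There is an $\epsilon$-balanced $M\in\mathbb R^{qn\times n}$ with the following properties.

1. Some $U\in\mathcal M$ satisfies $\operatorname{al}(M,U)\ge1-\delta$.
2. If $D$ is positive diagonal, $B\in\mathbb R^{n\times n}$, and $X=DMB$ is $(\epsilon\delta^3/600)$-balanced, then $|\operatorname{al}(M,X)|\le\delta$. Such matrices $X$ exist.

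## 6 Discussion and Future Work

Aurora can satisfy its two constraints to any accuracy while almost minimizing its objective. Orthogonalizing a rescaling of the original momentum restores descent. A constant-factor guarantee for the constrained problem requires leaving the family $DMB$, as the Riemannian solver of [1] is able to do.

These are worst-case statements. The matrices in Theorem 4.1 are very large and carefully tuned, and they do not contradict the training gains reported in [1]. We have not optimized the exponent $14$. We also leave open whether Theorem 4.2 holds for $\beta>0$ when only the input is assumed balanced.

## A Derivation of the Reversing Input

We prove Theorem 4.1 by constructing an input for Block Aurora and lifting it.

### A.1 Valves

Let $\sigma(s)=1/(1+e^{-s})$. A valve with threshold $\tau$ is a unit column with one row in a block $z$ and one in the hub $\circ$. When these blocks have accumulated log-scalings $h_z$ and $h_\circ$, it is proportional to $(e^{(h_z-\tau)/2},e^{h_\circ/2})^\top$. Its squared entry in block $z$ is then $\sigma(h_z-h_\circ-\tau)$.

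**Lemma A.1.** Let $F\in C^4[-1,2]$ satisfy $F'\ge1$ and $\|F\|_{C^4}\le C_0$. Let $S$ be sufficiently large and let $J\ge S^4$ be an integer. There are an integer $b=O(J)$ and $O(J)$ thresholds $\tau_j$ such that $\Phi(s)=J^{-1}\big(b+\sum_j\sigma(s-\tau_j)\big)$ satisfies

$$\Phi(s)=F(s/S)+O(S^{-4}),\qquad\Phi'(s)=\Theta(1/S)\qquad\text{for }-S/2\le s\le3S/2.$$

All constants depend only on $C_0$.

*Proof.* Let $\xi$ have distribution function $\sigma$. It is symmetric, with variance $\pi^2/3$ and exponential tails. Put $\widetilde F=F-\frac{\pi^2}{6S^2}F''$ on $[-1,2]$, and extend it continuously by constants. For large $S$ we have $1/2\le\widetilde F'\le O(1)$ on $(-1,2)$.

Let $t\in[-1/2,3/2]$. On the event $|\xi|\le S/2$, expand $F$ to third order and $F''$ to first order about $t$. The odd terms average to zero and the terms of order $S^{-2}$ cancel. The complementary event contributes an exponentially small error. Hence

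$$\mathbb E\,\widetilde F(t-\xi/S)=F(t)+O(S^{-4}),\qquad\mathbb E\,\widetilde F'(t-\xi/S)=\Theta(1).$$

Define $b$ and the thresholds by $\lfloor J\widetilde F(s/S)\rfloor=b+\#\{j:\tau_j\le s\}$. Convolving this staircase with $\sigma'/J$ gives $\Phi$, and convolving it with $\sigma''/J$ gives $\Phi'$. Removing the floor changes each by $O(1/J)$. ∎

### A.2 The Planned Trajectory

**Constants.** Put $\gamma=\sqrt\beta$ and $\alpha=(1-\gamma)/(1+\gamma)$. Let $\rho\le\delta/9$ be the reciprocal of an integer. Fix an integer $Q\ge100/(\rho\alpha)$ and offsets $o_s=(s,2s)$ for $1\le s\le Q$.

Take a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Set

$$a(x)=R\,\big(\cos4\pi\chi(x),\ \sin4\pi\chi(x)\big).$$

By Proposition 3.3, we can fix $R$ so that each double loop $a+o_s$ satisfies

$$\cos\oint_{a+o_s}\omega\le-1+\rho/2.\tag{3}$$

We will choose a large constant $\Lambda$ and then a sufficiently large integer $L\ge\Lambda^2$. Implied constants may depend on $\beta,\delta,q$. They never depend on $L$, the block or the iteration index. Until $\Lambda$ is fixed, they do not depend on $\Lambda$.

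**Blocks.** The blocks are the hub $\circ$ and the points of $Z=\{z\in\mathbb Z^2:\|z\|_\infty\le L\}$. Define

$$w(z)=\max(0,1-\|z\|_\infty/L),\qquad c_z=2w(z)+\rho,\qquad c_\circ=\rho|Z|,\qquad\bar c_v=\frac{c_v}{\sum_yc_y}.$$

Then $\sum_zw(z)=(4L^2-1)/3$ and $\bar c_\circ\ge\rho/4$.

For an integer $N$ chosen below, block $v$ will have $qNc_v$ rows, and the matrix will have $N\sum_vc_v$ columns. The *mass* $\mu_v$ of a block is the sum of its squared row norms divided by $N$. The residual in (1) is then $g_v=\log(\mu_v/c_v)$.

**Rotors.** Let $e_0=0$ and let $e_1,e_2$ be the standard basis of $\mathbb Z^2$. For each $z$ and $s$, place $Nw(z)/Q$ rotors with row $j$ in block $z+e_j$. At accumulated log-scaling $h$, their position will be

$$(h_{z+e_1}-h_z,\ h_{z+e_2}-h_z)+o_s.\tag{4}$$

**Target.** Put $S=\Lambda L$ and $\lambda=1-L^{-2}$. We want the log-scaling at time $k$ to be close to $H(\lambda^k)$, where

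$$H_\circ(x)=0,\qquad H_z(x)=Sx+a(x)\cdot z.$$

At $h=H(x)$, the position (4) is $a(x)+o_s$. Define the required residual $\Gamma$ and the required masses $\mu^*$ by

$$H(\lambda x)=H(x)+\beta\big(H(x)-H(x/\lambda)\big)-(1-\beta)\Gamma(x),\qquad\mu_v^*=\frac{c_ve^{\Gamma_v}}{\sum_y\bar c_ye^{\Gamma_y}}.\tag{5}$$

Then $\sum_v\mu_v^*=\sum_vc_v$, and $\log(\mu_v^*/c_v)-\Gamma_v$ does not depend on $v$.

The following estimates hold in $C^4[-2,3]$. The linear part of $H_z$ contributes $\frac{\Lambda x}{L}\cdot\frac{1-\beta/\lambda}{1-\beta}$ to $\Gamma_z$. The other part contributes $O(\|z\|L^{-2})$. Thus $\Gamma_\circ=0$ and $\Gamma_z=(\Lambda x+O(1))/L$. Expanding the exponentials and using $L\ge\Lambda^2$ gives

$$\mu_z^*=c_z+\big(c_z\bar c_\circ\Lambda x+O(1)\big)/L.$$

The rotors supply the mass

$$\mu_z^{\rm rot}(x)=\frac1Q\sum_{s=1}^Q\sum_{j=0}^2w(z-e_j)\big(1-\nu_j(a(x)+o_s)^2\big)=2w(z)+O(1/L),$$

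because $|w(z-e_j)-w(z)|\le1/L$ and $\sum_j(1-\nu_j^2)=2$. Therefore

$$L(\mu_z^*-\mu_z^{\rm rot}-\rho)=c_z\bar c_\circ\Lambda x+O(1),\qquad H_z/S=x+O(1/\Lambda).$$

Since $c_z\bar c_\circ\ge\rho^2/4$, we can fix $\Lambda$ so that the first function has derivative at least $2$. We also require that the second is within $1/4$ of $x$ and has derivative in $[1/2,2]$. Inverting the second function gives $F_z\in C^4[-1,2]$ with $F_z'\ge1$, $\|F_z\|_{C^4}=O(1)$ and

$$\mu_z^*(x)=\mu_z^{\rm rot}(x)+\rho+L^{-1}F_z\big(H_z(x)/S\big)\qquad(0\le x\le1).\tag{6}$$

### A.3 Assembling the Matrix

Choose $J$ with $S^4\le J=O(S^4)$, divisible by the product of $Q$, $1/\rho$ and the denominator of $q$. Put $N=JL$. All the counts above are now integers.

Apply Lemma A.1 to $F_z$ to obtain $b_z$, thresholds and $\Phi_z$. Give block $z$ one valve for each threshold, and $\rho N+b_z>0$ ballast parts. Together these supply the mass

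$$\rho+L^{-1}\Phi_z(h_z-h_\circ).$$

Give the hub enough ballast to make the total number of columns $N\sum_vc_v$. This takes $Nc_\circ(1+O(1/L))$ parts.

Block $z$ now uses $N(3w(z)+\rho+O(1/L))$ rows, and the hub uses $Nc_\circ(1+O(1/L))$. Since $q\ge3/2$, every block $v$ uses at most $qNc_v$ rows for large $L$. Fill the remaining rows with zeros.

Aurora starts with zero velocity, so we correct the target slightly. For $k\ge-1$, with $\beta^0=1$, let

$$\bar h_k=H(\lambda^k)-\zeta\beta^{k+1}\mathbf 1_Z,\qquad\zeta=\frac{S(\lambda^{-1}-1)}{1-\beta}=O(1/L).$$

Since $a$ is constant on $[1,\infty)$, we have $\bar h_{-1}=\bar h_0$. Put $h_0=\bar h_0$. Initialize each valve at log-scaling $h_0$, and each rotor as $E$ evaluated at its position (4). This defines a semi-orthogonal input.

Let $h_{k+1}=h_k+u_k$. Under Block Aurora, the valves and rotor positions at time $k$ are those prescribed by $h_k$. The masses are thus functions of $h_k$, and

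$$h_{k+1}=h_k+\beta(h_k-h_{k-1})-(1-\beta)g(h_k),\qquad h_{-1}=h_0.\tag{7}$$

### A.4 Contraction

Let $\operatorname{osc}(h)=\max_vh_v-\min_vh_v$. We work in the convex set

$$\Omega=\{h:\ -S/2\le h_z-h_\circ\le3S/2\text{ for all }z\in Z\}.$$

On $\Omega$ we have $\rho/2\le\mu_z\le4$ and $\mu_\circ\ge c_\circ/2$. For $y\ne v$, write $\kappa_{vy}=-\partial\mu_v/\partial h_y$. Adding a constant to $h$ does not change the masses, so $\partial\mu_v/\partial h_v=\sum_{y\ne v}\kappa_{vy}$.

The valves give $\kappa_{z\circ}=\kappa_{\circ z}=\Phi_z'/L=\Theta(L^{-2})$.

A rotor contributes $\nu_i^2\nu_j^2/N\geq0$ to $\kappa$ between the blocks of its rows $i\ne j$. We have $\nu_i^2\nu_j^2\le\exp(-|\log(\nu_i^2/\nu_j^2)|)$. As $s$ varies, this logarithm runs through an arithmetic progression of step $\pm1$ or $\pm2$. Hence $\sum_s\nu_i^2\nu_j^2\le2/(1-e^{-1})<4$. Each block has three roles, with two partners in each, so

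$$\sum_{y\in Z\setminus\{z\}}\kappa_{zy}\le24/Q.$$

For every $v$ and large $L$, it follows that

$$\partial g_v/\partial h_v\le48/(\rho Q)+O(L^{-2})\le\alpha/2.$$

Thus the Jacobian of $T(h)=h-g(h)/\alpha$ is a stochastic matrix. Every entry of its hub column is at least $cL^{-2}$ for a constant $c>0$. Subtracting $cL^{-2}$ from that column changes the image of a vector only by a constant vector. Integrating along segments therefore gives

$$\operatorname{osc}\big(T(h)-T(h')\big)\le(1-cL^{-2})\operatorname{osc}(h-h')\qquad(h,h'\in\Omega).$$

With $y_k=(h_k-\gamma h_{k-1})/(1-\gamma)$, recursion (7) becomes

$$y_{k+1}=\gamma y_k+(1-\gamma)T(h_k),\qquad h_{k+1}=\gamma h_k+(1-\gamma)y_{k+1}.$$

Suppose another sequence $h_k'$ satisfies the recursion in (7) up to errors of oscillation $\Delta_k$. Define $y_k'$ in the same way, and let

$$\mathcal E_k=\max\{\operatorname{osc}(h_k-h_k'),\ \operatorname{osc}(y_k-y_k')\}.$$

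Both updates are convex combinations. So whenever $h_k,h_k'\in\Omega$,

$$\mathcal E_{k+1}\le(1-c'L^{-2})\,\mathcal E_k+\frac{\Delta_k}{1-\gamma},\qquad c'=(1-\gamma)^2c.\tag{8}$$

### A.5 Proof of Theorem 4.1

**Tracking.** By (6) and Lemma A.1,

$$\mu_z(\bar h_k)=\mu_z^*(\lambda^k)+O(L^{-5}+L^{-3}\beta^{k+1}).$$

The two mass vectors have the same total, so the same bound holds for the relative error at the hub. The sequence $\beta^{k+1}$ solves the recursion in (7) with $g=0$. By (5), $\bar h_k$ therefore satisfies (7) with

$$\Delta_k=O(L^{-5}+L^{-3}\beta^{k+1}).$$

It also satisfies the inequalities defining $\Omega$ with slack at least $S/5$. Starting from $\mathcal E_0=0$, induction with (8) gives, for every $k$,

$$h_k\in\Omega,\qquad\operatorname{osc}(h_k-\bar h_k)=O(L^{-3}).\tag{9}$$

Since $\|g(\bar h_k)\|_\infty=O(1/L)$, the Jacobian bound also gives $\|g(h_k)\|_\infty=O(1/L)$.

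**Convergence.** Apply (8) with $h_k'=h_{k+1}$. This gives

$$\operatorname{osc}(u_k)=O(L^{-1})(1-c'L^{-2})^k.\tag{10}$$

The polar step ignores constants added to $u_k$, so $\|X_{k+1}-X_k\|_2=O(\operatorname{osc}(u_k))$. Hence the iterates converge linearly. By (1) we have $\operatorname{osc}(g_k)\to0$, so the limit has equal block averages. Every block $z$ has a valve, and by (9) both of its entries remain nonzero in the limit. The regularity condition in Proposition 3.1 therefore holds.

**Rotation.** Consider a rotor with offset $o_s$. By (9), its position at time $k$ is

$$a_k=a(\lambda^k)+o_s+O(L^{-3}).$$

By Proposition 3.3, at time $K$ it equals $E(a_K)\operatorname{Rot}(\phi_K)$, where $\phi_K=\sum_{k<K}\vartheta(a_k,a_{k+1})$. All positions lie in a compact set independent of $L$.

Let $K\ge L^2$. By (10), the terms with $k>L^{5/2}$ sum to $o(1)$ as $L\to\infty$. In the other terms, replacing the positions by their planned values costs $O(L^{5/2}\cdot L^{-3})$ in total.

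The planned loop is complete by time $L^2$, since $\lambda^{L^2}<1/2$. Each of its steps covers a parameter interval of length at most $L^{-2}$. The corresponding term thus equals the integral of $\omega$ along that arc, up to $O(L^{-4})$.

Consequently $\phi_K=\oint\omega+o(1)$ and $a_K=a_0+o(1)$, uniformly over rotors and over $K\ge L^2$. By (3), for large $L$,

$$\langle E(a_0),E(a_K)\operatorname{Rot}(\phi_K)\rangle=2\cos\phi_K+o(1)\le-2(1-\rho).$$

**Conclusion.** The fraction of columns outside rotors is at most $\rho|Z|/\sum_zw(z)\le4\rho$. Each such column contributes at most $1$ in absolute value to the inner product. Hence, for $K\ge L^2$,

$$\operatorname{al}(X_0,X_K)\le-(1-\rho)(1-4\rho)+4\rho\le-1+9\rho\le-(1-\delta).$$

Negating the rotor columns of the limit gives a matrix with the same column space. By the same count, its alignment is at least $1-\delta$.

Now apply Proposition 3.1, choosing the lift so that the limit is regular. Let $M$ be the lift of the input, and let $U_\star$ be the lift of the partly negated limit. It has the same projector as the limit, so it is also regular.

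Before lifting, the number of columns and all block sizes are $O(L^7)$. Thus $n=O(L^{14})$. Taking $L=\lceil C_1/\epsilon\rceil$ for a large constant $C_1$ makes every iterate $\epsilon$-balanced and proves all three claims. ∎

## B Remaining Proofs from the Main Text

### B.1 Proof of Proposition 3.1

Identify $\mathbb R^{2d}$ with $\mathbb C^d$, whose standard basis we index modulo $d$. For block $v$, consider the vectors $b=(b_j)_{0\le j<d_v}\in(\mathbb C^d)^{d_v}$ given by

$$b_j=d_v^{-1/2}\,\zeta\,e^{2\pi\mathrm i aj/d_v}\,e_{j+c},\qquad a\in\mathbb Z_{d_v},\quad c\in\mathbb Z_d,\quad\zeta\in\{1,\mathrm i\}.$$

These $2dd_v$ vectors form a real orthonormal basis. Use them as the rows of block $v$ of $O$.

If $y_j$ are the rows of $Y_v$, the row of $\widehat Y$ indexed by $b$ is $\sum_jy_j\otimes b_j$. The components $b_j$ are orthogonal, with squared norm $1/d_v$. This proves claim 1.

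The lift commutes with block-constant row scalings and with the polar factor. It multiplies both dimensions, all inner products and all nuclear norms by $2d$. This proves claim 2.

For regularity, apply a common $O'\in SO(2d)$ to all components $b_j'$ of the basis vectors of block $\circ$. Claims 1 and 2 are unaffected. The inner product of a row in block $v\ne\circ$ with a row in block $\circ$ becomes

$$\sum_{i,j}(Y_vY_\circ^\top)_{ij}\langle b_i,O'b_j'\rangle.$$

This is a nonzero linear functional of $O'$, since both families of components are linearly independent. The group $SO(2d)$ is a connected analytic manifold, and it spans all matrices because $2d\ge4$. So almost every $O'$ makes all these inner products nonzero.

For $P=\widehat Y\widehat Y^\top$, the matrix $rI-P\odot P$ is then the Laplacian of a connected graph with weights $P_{ij}^2$. Its kernel consists of the constants. ∎

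### B.2 Proof of Proposition 3.2

**The input.** Take a small $\eta>0$ and then a large integer $t$. Let $A^\eta$ have rows indexed by $0,\dots,q$ and columns $e_j+\eta e_{j-1}$ for $1\le j\le q$. Write $A=\operatorname{polar}(A^\eta)=A^\eta C_\eta$, where $C_\eta=I+O(\eta)$.

For $0\le j\le q$, put row $j$ of $A$ and $t^j$ ballast parts in block $j$. There are $n_0=q+\sum_jt^j$ columns. Pad the blocks with zero rows to sizes

$$d_0=(q-1)\lceil\eta n_0\rceil,\qquad d_j=n_0-\lceil\eta n_0\rceil\quad(0<j<q),\qquad d_q=n_0.$$

The result $Y$ is semi-orthogonal, with expansion factor $q$.

We take $M=Y\Sigma$ for a block-diagonal $\Sigma\succ0$. On the columns of $A$, let $\Sigma$ equal $vv^\top+\eta I$, where $v_j=(-1)^j/\sqrt q$. The squared row norms of $A(vv^\top+\eta I)$ are $\psi_0=O(\eta^2)$ and $\psi_j=1/q+O(\eta)$ for $j\ge1$. Put

$$\psi=\eta+\max_j\psi_jn_0/d_j=1/q+O(\eta).$$

Each deficit $\psi d_j/n_0-\psi_j$ is positive and $O(\eta)$. Give the ballast in block $j$ positive scales whose squares sum to this deficit. Make all but one of these scales so small that the ballast contributes $O(\sqrt\eta)$ to $\operatorname{tr}\Sigma$.

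Now $M$ has equal block averages, so $u_0$ is constant and $X_1=Y$. Also $\|M\|_*=\operatorname{tr}\Sigma=1+O(\sqrt\eta)$.

**The limit $t\to\infty$.** Fix $\eta$. In every $X_k$ with $k\ge1$, the average squared row norm of block $j$ is $\Theta(t^{j-q})$. Hence $(u_k)_j-(u_k)_{j+1}\to\infty$ for all $k\ge1$.

Consider one such step on the part that began as $A$. Let $x_i$ and $y_i$ be its rows before and after the step, and let $D_i$ be the row scales. The matrix $B\operatorname{polar}(B)^\top$ is symmetric positive semidefinite for every full-rank $B$. Therefore

$$D_i\langle x_i,y_j\rangle=D_j\langle x_j,y_i\rangle,\qquad\langle x_i,y_i\rangle\ge0.$$

In any subsequential limit, $\langle x_i,y_j\rangle=0$ for $i<j$. If the limiting $x_0,\dots,x_{q-1}$ are independent, this forces $y_q=0$. The rows $y_0,\dots,y_{q-1}$ are then orthonormal, and the same relations identify them as the Gram–Schmidt orthonormalization of $x_0,\dots,x_{q-1}$.

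The first $q$ rows of $A$ are independent. By induction, at any fixed time $K\ge2$ the part tends to their orthonormalization followed by a zero row.

**The limit $\eta\to0$.** The first $q$ rows of $A^\eta$ form a lower triangular matrix with positive diagonal. The orthonormalization above is therefore that of the rows of $C_\eta$, which tends to $I$. So row $j$ of the output tends to $e_{j+1}^\top$ for $j<q$. Row $j$ of $A$ tends to $e_j^\top$ for $j\ge1$, and row $0$ tends to zero. The alignment thus tends to

$$\sum_{j=1}^{q-1}v_jv_{j+1}=-(1-1/q).$$

Lifting by Proposition 3.1 completes the proof. ∎

### B.3 Proof of Proposition 3.3

The matrix $D(a'-a)$ maps $\nu(a)^\perp$ onto $\nu(a')^\perp$. So $Y=\operatorname{polar}(D(a'-a)E(a))$ equals $E(a')$ times an orthogonal matrix. This factor depends smoothly on $(a,a')$ and equals $I$ when $a'=a$. Since $\mathbb R^4$ is simply connected, it has a smooth angle $\vartheta$ vanishing on the diagonal. The polar factor commutes with right multiplication by rotations, which gives the formula.

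Write $Y=DE(a)B$ with $B=(E^\top D^2E)^{-1/2}$, and differentiate in $a'$ at $a'=a$. The matrix

$$Y^\top dY=E^\top(dD)E+dB$$

is symmetric. It is also antisymmetric, because $Y^\top Y=I$, so it vanishes. Substituting $Y=E(a')\operatorname{Rot}(\vartheta)$ gives $\omega=\langle E_1,dE_2\rangle$, where $E_1,E_2$ are the columns of $E$. Therefore

$$d\omega=\langle E_1,d\nu\rangle\wedge\langle E_2,d\nu\rangle.$$

Up to sign, this is the pullback under $\nu$ of the area form of the unit sphere. The map $\nu$ is a diffeomorphism onto the open positive octant, which has area $\pi/2$. Stokes' theorem finishes the proof. ∎

### B.4 Proof of Theorem 4.2

Let $f(h)=\log\det(M^\top e^hM)$. Let $X$ be an orthonormal basis of the column space of $e^{h/2}M$, and put $P=XX^\top$. The gradient of $f$ is $\ell=\operatorname{diag}(P)$, and its Hessian is $\mathcal H=\operatorname{diag}(\ell)-P\odot P$. For $A=\operatorname{diag}(a)$,

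$$a^\top\mathcal H(h)a=\|(I-P)AX\|_F^2=\min_B\|AX-XB\|_F^2.$$

Suppose $\|u\|_\infty\le\epsilon$. A basis at $h+u$ is $e^{u/2}X(X^\top e^uX)^{-1/2}$. Both outer factors have norm at most $e^{\epsilon/2}$, and $e^{u/2}$ commutes with $A$. The minimum formula therefore gives

$$\mathcal H(h+u)\preceq e^{2\epsilon}\mathcal H(h).\tag{11}$$

**Dissipation.** Put $h_k=\sum_{j<k}u_j$ and $\ell_k=\nabla f(h_k)$, the vector of squared row norms of $X_k$. The hypothesis and (1) give $\|u_k\|_\infty\le\epsilon$. Define

$$\mathcal H_k=\int_0^1\mathcal H(h_k+tu_k)\,dt,\qquad W_k=u_k^\top\mathcal H_ku_k,\qquad W_{-1}=0.$$

Then $\ell_{k+1}-\ell_k=\mathcal H_ku_k$. By (11), $\mathcal H_k\preceq e^{3\epsilon}rI$. For $k\ge1$ we also have $\mathcal H_k\preceq e^{2\epsilon}\mathcal H_{k-1}$, because the integration points differ by $(1-t)u_{k-1}+tu_k$.

Let $\varphi(\ell)=\sum_i\big(\ell_i\log(\ell_i/r)-\ell_i+r\big)\ge0$. Its gradient at $\ell_k$ is $g_k$. Its Hessian is at most $(e^\epsilon/r)I$ on the segment from $\ell_k$ to $\ell_{k+1}$. Hence

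$$\varphi(\ell_{k+1})-\varphi(\ell_k)\le g_k^\top\mathcal H_ku_k+\tfrac12e^{4\epsilon}W_k.$$

Substitute $(1-\beta)g_k=\beta u_{k-1}-u_k$, and use $u_{k-1}^\top\mathcal H_ku_k\le\frac12(e^{2\epsilon}W_{k-1}+W_k)$. Summing over $k<K$ gives

$$\Big(1-\frac{\beta(e^{2\epsilon}-1)}{2(1-\beta)}-\frac{e^{4\epsilon}}2\Big)\sum_{k<K}W_k\le\varphi(\ell_0)\le\tfrac12e^\epsilon\epsilon^2n.$$

For $\epsilon\le(1-\beta)/20$, the bracket is at least $1/3$. Thus $\sum_{k<K}W_k\le2\epsilon^2n$.

**Movement.** The matrix

$$X_k^\top X_{k+1}=(X_k^\top e^{u_k/2}X_k)(X_k^\top e^{u_k}X_k)^{-1/2}$$

is a product of two positive definite matrices, so its eigenvalues are positive. Applying $1-x\le-\log x$ to them gives

$$\begin{aligned}\|X_{k+1}-X_k\|_F^2&\le-2\log\det(X_k^\top X_{k+1})\\&=f(h_k)+f(h_k+u_k)-2f(h_k+u_k/2)\\&=\int_0^1\min(t,1-t)\,u_k^\top\mathcal H(h_k+tu_k)u_k\,dt\ \le\ W_k/2.\end{aligned}$$

This proves the first inequality. Cauchy–Schwarz then gives $\|X_K-M\|_F^2\le K\epsilon^2n$, which is the second.

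Finally, let $\beta=0$ and suppose $X_k$ is $\epsilon$-balanced. The rows of $e^{u_k/2}X_k$ have squared norm $r$, and the spectrum of $X_k^\top e^{u_k}X_k$ lies in $[e^{-\epsilon},e^\epsilon]$. So $X_{k+1}$ is also $\epsilon$-balanced. ∎

### B.5 Proof of Theorem 5.1

**The input.** Let $b$ be the least even integer with $b\ge1/\epsilon$, and put $p=n-2b-1$. Then $2b+1\le7/\epsilon\le\delta n/3$. Split the rows into groups $G_0,\dots,G_{p+1}$. The first has $qb$ rows, the last has $q(b+1)$, and the others have $q$ each.

Let $f_j$ be the positive constant unit vector on $G_j$, and put $f_0'=f_0$. For $1\le j\le p$, let $f_j'$ be supported on $G_j$, with entries $\pm q^{-1/2}$ summing to zero.

On each of $G_0$ and $G_{p+1}$, give $M$ the $b$ normalized discrete sines and cosines of frequencies $1,\dots,b/2$ as columns. Its other columns are the *links*

$$\cos\eta\,f_j'+\sin\eta\,f_{j+1}\quad(0\le j\le p),\qquad\eta=\arcsin(\delta/3).$$

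The columns are orthonormal. The squared row norms equal $r(b+\cos^2\eta)/b$ on $G_0$, $r(b+\sin^2\eta)/(b+1)$ on $G_{p+1}$, and $r$ elsewhere. So $M$ is $\epsilon$-balanced.

Scaling $G_j$ by $t^j$ and renormalizing the columns replaces $\tan\eta$ by $t\tan\eta$. The imbalance tends to zero as $t\to\infty$, so the matrices in claim 2 exist.

**Claim 1.** Replace link $j$ by $f_j'$ for $1\le j\le p$. Replace the other $2b+1$ columns by the normalized constant, sines and cosines of frequencies up to $b$ on $G_0\cup G_{p+1}$. Choose their signs so that they contribute nonnegatively. The result $U$ lies in $\mathcal M$, and

$$\langle M,U\rangle\ge p\cos\eta\ge(1-\delta/3)^2n\ge(1-\delta)n.$$

**Claim 2.** Let $P=XX^\top$, the projector onto the column space of $DM$. Balance gives $|P_{ii}/r-1|\le\tau$, where $\tau=\epsilon\delta^3/594$. Since $n\le22/(\epsilon\delta)$, we have $3n\tau\le\delta^2/9$.

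For $0\le j\le p$, let $P_j$ project onto the span of $D$ times the Fourier columns of $G_0$ and the links $0,\dots,j-1$. It has rank $b+j$ and is supported on the $q(b+j)$ rows of $G_0\cup\dots\cup G_j$. The matrix $P-P_j\succeq0$ therefore has trace at most $n\tau$ on those rows.

For $j\ge1$, the projector $P_{j-1}$ vanishes on $G_j$. So the $G_j$ diagonal block of $P_j$ is $yy^\top$, where $y$ is a positive multiple of $Df_j$. The same block of $P$ is $yy^\top+V$, with $V\succeq0$ and $\operatorname{tr}V\le n\tau$. Because $y$ has positive entries,

$$\|y-f_j\|^2\le\sum_{i\in G_j}|y_i^2-r|\le(n+1)\tau.$$

Since $f_j'\perp f_j$, it follows that

$$\|Pf_j'\|^2\le\|y-f_j\|^2+\operatorname{tr}V\le3n\tau\le\delta^2/9.$$

Each column of $X$ is a unit vector in the range of $P$. Hence

$$|\langle M,X\rangle|\le\sum_{c=1}^n\|PM_{:,c}\|\le2b+1+p\,(\delta/3+\sin\eta)\le\delta n.\qquad∎$$
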